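\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,xcolor,tikz-cd}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Rplus}{{\mathbb R_{\geq0}}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\maps}{\colon}
\newcommand{\ua}{\underline\alpha}
\newcommand{\oa}{\overline\alpha}
\newcommand{\define}[1]{{\bfseries\boldmath #1}}
\newcommand{\exmath}[1]{\tag*{\textcolor{gray}{$#1$}}}
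\DeclareMathOperator{\ub}{ub}

\title[The converse Lyapunov theorem for cones]{The converse Lyapunov theorem \\ for cone-valued measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Categorical Lyapunov theory measures stability in an arbitrary ordered object, and its converse theorem is known when that object has suprema. We study when the converse is true for systems on sets measured in a finite-dimensional closed pointed convex cone, with no continuity required of Lyapunov morphisms. Suppose the cone has finitely or uncountably many extreme rays, as every semialgebraic cone does. Then the converse holds for flows exactly when the cone is polyhedral or the chains of principal left ideals in the time monoid have bounded length. For graphs and Markov chains it holds exactly when the cone is polyhedral. Without the assumption on rays, a cone satisfies the converse for all monoids if and only if it has monotone approximate suprema. A non-polyhedral cone can have these, but the polyhedral cones form the largest class closed under products and linear sections on which the converse holds.
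\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Lyapunov's method trades a question about all the trajectories of a system for the search for one function. A converse theorem guarantees that nothing is lost in the trade: if an equilibrium point is stable, then the function exists. For real-valued functions the proof takes one line. Assign to each state the largest distance from equilibrium that it will ever reach.

\begin{thm}[Classical converse theorem]
Let $x^*$ be an equilibrium point of a flow $\phi$ on $\R^n$. Suppose $|\phi_t(x)-x^*|\leq\alpha(|x-x^*|)$ for all $t\geq0$, where $\alpha$ is of class $\K$. Then
\[
V(x)\coloneqq\sup_{t\geq0}|\phi_t(x)-x^*|
\]
is positive definite and does not increase along trajectories.
\end{thm}

In general there is no continuous function with these properties; see \cite{BR} for examples and \cite{Kellett} for the history. We therefore ask for no regularity of $V$.

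Ames, Moeller and Tabuada \cite{CLT1} and Ames, Mattenet and Moeller \cite{CLT2} have shown that Lyapunov's method needs very little structure (see also \cite{MJ,MA}). Time may be any monoid $T$. Distances and Lyapunov morphisms may take values in any ordered \define{measurement object} $R$, whose order automorphisms serve as the class $\K$ functions. The direct theorem survives in this generality. For the converse, they add the hypothesis that lets the classical proof run.

\begin{thm*}[\cite{CLT1}]
If $R$ has local suprema commuting with whiskering, then every stable equilibrium point of a $T$-flow has a Lyapunov morphism.
\end{thm*}

The converse for systems in \cite[Section 7]{CLT2} rests on the same hypothesis, which is restrictive. After $\Rplus$, the first measurement objects one meets are convex cones, used in Lyapunov theory since \cite{LL}. In finite dimensions, a closed cone has suprema only if it is a product of copies of $\Rplus$. This excludes the cone over a square, the Lorentz cones, and the cones of covariance matrices. One might hope that the hypothesis belongs only to the proof, and that the converse is as formal as the direct theorem.

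The purpose of this paper is to find out where the converse is true. The answer involves both the geometry of $R$ and the algebra of $T$. Say that $T$ has \define{finite height} if its strict chains of principal left ideals have bounded length. Groups and finite monoids have finite height, while $\N$ and $\Rplus$ do not. Throughout, the ambient category is $\Set$, and a cone is closed, convex, pointed and finite-dimensional.

\begin{thm*}[Classification, cf.\ Theorem \ref{thm:flows}]
Let $T$ be a monoid. Let $K$ be a cone with finitely or uncountably many extreme rays, for instance a semialgebraic cone. The following are equivalent.
\begin{enumerate}
\item Every stable equilibrium point of a $T$-flow measured in $K$ has a Lyapunov morphism.
\item $K$ is polyhedral or $T$ has finite height.
\end{enumerate}
\end{thm*}

Thus suprema can be dispensed with, but in discrete or continuous time a curved cone always has stable flows that Lyapunov's method cannot certify. In particular, the converse is false for matrix-valued measurements. More generally, when $T$ has infinite height, it holds for the positive elements of a von Neumann algebra if and only if the algebra is commutative (Corollary \ref{cor:vN}).

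Branching graphs and random transitions are left outside the scope of \cite{CLT2}. We treat them through functors $\F$ that can evaluate a nonnegative function on a transition, by a supremum or an expectation for example. Stability then bounds the worst expected measurement along the evolution. The dividing line does not depend on the functor.

\begin{thm*}[cf.\ Theorem \ref{thm:systems}]
Let $\F\maps\Set\to\Set$ be a functor with an evaluation, and let $K$ be a cone with finitely or uncountably many extreme rays. Lyapunov morphisms into $K$ characterize the stable equilibrium points of $\F$-systems if and only if $K$ is polyhedral.
\end{thm*}

For arbitrary cones we identify the condition that should replace suprema. \define{Approximate suprema} assign to each bounded set an upper bound which is least up to a class $\K$ morphism, and which grows with the set.

\begin{thm*}[cf.\ Theorems \ref{thm:approx}, \ref{thm:polygon} and \ref{thm:sections}]
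\leavevmode
\begin{enumerate}
\item A cone satisfies the converse theorem for every monoid if and only if it has approximate suprema.
\item There is a non-polyhedral cone in $\R^3$ with approximate suprema.
\item If $K$ is any non-polyhedral cone, then the converse fails for some linear section of $K\times K$. The counterexample is the flow of $\dot x_1=0$, $\dot x_2=-x_2$, with a smooth distance.
\end{enumerate}
\end{thm*}

Two cases are not decided here. We give no criterion for one fixed monoid of infinite height and a cone with a countable infinity of extreme rays. Also, the counterexamples behind the classification have merging trajectories, so they do not tell us which individual cones satisfy the converse for flows of vector fields alone.

Obstructions of a similar kind are known for ellipsoids. Makarychev, Manoj and Ovsiankin \cite{MMO} prove lower bounds for monotone algorithms that fit an ellipsoid to a growing set. Nazarov, Petermichl, \v Skreb and Treil \cite{NPST} use nearly degenerate $2\times2$ matrices on a dyadic tree to disprove a maximal inequality. These are the closest relatives we know of our main construction, Lemma \ref{lem:tree}, which applies to every cone with uncountably many extreme rays and uses neither result. Beyond standard facts, we quote theorems on the linearity of order automorphisms \cite{LGI,Mori} and Klee's theorem on sections of convex bodies \cite{Klee}.

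\subsection{Overview of the paper}

In Section \ref{sec:review}, we recall settings for stability and collect what we need about cones. In Section \ref{sec:approx}, we introduce approximate suprema and construct them for polyhedral cones. In Section \ref{sec:flows}, we prove the classification for flows. In Section \ref{sec:systems}, we pass from flows to $\F$-systems. In Section \ref{sec:arbitrary}, we drop the assumption on extreme rays.

\section{Reviewing Settings for Stability}
\label{sec:review}

We restate the definitions of \cite{CLT1,CLT2} in $\Set$, for measurement objects whose distinguished point is the least element. Monoids are written multiplicatively.

\begin{defn}
A \define{setting for stability} consists of:
\begin{enumerate}
\item[\textbf{S1:}] (space) a set $E$
\item[\textbf{S2:}] (time) a monoid $T$
\item[\textbf{S3:}] (measurement) a poset $R$ with least element $0$
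\item[\textbf{S4:}] (distance) a map $d\maps E\times E\to R$ with $d(x,y)=0$ exactly when $x=y$.
\end{enumerate}
A \define{$T$-flow} is a left action $\phi\maps T\times E\to E$, written $\phi(t,x)=tx$. An \define{equilibrium point} is a point $x^*$ fixed by the action, and the \define{norm} relative to it is $\|x\|\coloneqq d(x,x^*)$. A \define{class $\K$ morphism} is an order automorphism of $R$.
\end{defn}

\begin{defn}
\label{def:lyapunov}
The equilibrium point $x^*$ is \define{stable} if there is a class $\K$ morphism $\alpha$ with $\|tx\|\leq\alpha\|x\|$ for all $t$ and $x$. A map $V\maps E\to R$ is a \define{Lyapunov morphism} if:
\begin{enumerate}
\item (positive definite) there are class $\K$ morphisms $\ua,\oa$ with $\ua\|x\|\leq V(x)\leq\oa\|x\|$ for all $x$
\item (decrescent) the following diagram lax commutes.
\[
\begin{tikzcd}
T\times E \arrow[r,"\phi"] \arrow[d,"\pi"'] & E \arrow[d,"V"]\\
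E \arrow[r,"V"'] \arrow[ur,Rightarrow] & R
\end{tikzcd}
\exmath{V(tx)\leq V(x)}
\]
\end{enumerate}
We say that \define{the converse holds for $(T,R)$} if, for every space and distance, every stable equilibrium point of every $T$-flow has a Lyapunov morphism.
\end{defn}

\begin{rmk}
Any map $\|\cdot\|\maps E\to R$ vanishing exactly at $x^*$ is the norm of a distance, so we shall specify only norms. If $V$ is a Lyapunov morphism, then so is $\ua^{-1}V$. We may thus assume that $V$ is \define{normalized}, meaning that
\begin{equation}
\label{eq:normalized}
\|x\|\leq V(x)\leq\beta\|x\|
\end{equation}
for a class $\K$ morphism $\beta$.
\end{rmk}

\begin{defn}
A \define{cone} is a closed convex cone $K$ in a finite-dimensional real vector space, with $K\cap-K=\{0\}$. It is ordered by $y\leq y'$ when $y'-y\in K$. We disregard the trivial case $K=\{0\}$, and write $n$ for the dimension of $K$.

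The \define{dual cone} $K^*$ consists of the linear functionals on the span of $K$ which are nonnegative on $K$. A \define{face} is a convex subcone $G$ such that $0\leq y\leq y'\in G$ implies $y\in G$. An \define{extreme ray} is a face of dimension one. It is \define{free} if it is not in the span of the other extreme rays. A cone is \define{polyhedral} if it has finitely many extreme rays.
\end{defn}

We use the following standard facts. Faces are closed, and a face of a face is a face. Each element of $K$ is a sum of at most $n$ vectors on extreme rays. A convex subset of $K$ lying in no proper face meets the relative interior of $K$. Order intervals are compact, and decreasing sequences in $K$ converge.

\begin{example}[Cones with suprema]
By Yudin's theorem \cite{AT}, the bounded subsets of a cone have suprema if and only if the cone is linearly isomorphic to $\R^n_{\geq0}$. These are the cones to which the converse theorem of \cite{CLT1} applies.
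\end{example}

\begin{example}[Semialgebraic cones]
If $K$ is semialgebraic, then the unit vectors on its extreme rays form a semialgebraic set, by the Tarski--Seidenberg theorem. Such a set is finite or uncountable \cite{BCR}.
\end{example}

Class $\K$ morphisms need not be linear, and a counterexample to the converse must defeat all of them. The following result, which goes back to Noll and Sch\"affer \cite{NS}, makes this manageable.

\begin{thm}[\cite{LGI}]
\label{thm:linear}
If a cone has no free extreme ray, then each of its order automorphisms is the restriction of a linear map.
\end{thm}

A three-dimensional cone with at least four extreme rays has no free one, since any three of its extreme rays are linearly independent.

\begin{lem}
\label{lem:classK}
Let $\beta$ be a class $\K$ morphism of a cone $K$.
\begin{enumerate}
\item If $K$ has no free extreme ray, there is a number $\Lambda$ such that $y\leq\beta(y)$ implies $\beta(y)\leq\Lambda y$.
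\item If $y\leq\beta(y)$ for all $y\in K$, then $\beta$ restricts to a class $\K$ morphism of each face.
\end{enumerate}
\end{lem}
\begin{proof}
(1) By Theorem \ref{thm:linear}, $\beta$ extends to an invertible linear map of the span of $K$. By the Cayley--Hamilton theorem, $\beta=\sum_{i=0}^{n-1}c_i\beta^{-i}$ for some real $c_i$. If $y\leq\beta y$, then $0\leq\beta^{-i}y\leq y$ for all $i\geq0$. Take $\Lambda=\sum|c_i|$.

(2) Let $G$ be a face. Since $\beta^{-1}(y)\leq y$ for all $y$, we have $\beta^{-1}(G)\subseteq G$. Now let $y\in G$, and write $\beta(y)$ as a sum of nonzero vectors $e$ on extreme rays. For each of them, $\beta^{-1}(e)$ is nonzero and lies below $e$, so it is a positive multiple of $e$. It also lies below $y$, so $e\in G$. Thus $\beta(y)\in G$.
\end{proof}

\begin{example}[A linear system with no Lyapunov morphism]
\label{ex:first}
Let
\[
K=\{(r,p,q)\in\R^3_{\geq0}\mid p^2\leq rq\},
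\]
the positive semidefinite $2\times2$ matrices with nonnegative entries. Consider $\dot x_1=0$, $\dot x_2=-x_2$ on $\R^2$, with the norm $\|x\|=(2x_1^4,\,x_1^2x_2^2,\,x_2^4)$. For $t\geq0$ and $\theta=e^{-2t}$,
\[
3\|x\|-\|\phi_t(x)\|=\bigl(4x_1^4,\ (3-\theta)x_1^2x_2^2,\ (3-\theta^2)x_2^4\bigr).
\]
This lies in $K$ because $(3-\theta)^2\leq4(3-\theta^2)$ on $[0,1]$. So the origin is stable.

Suppose $V$ is a normalized Lyapunov morphism, and let $V_s=V(1,\sqrt s)$ for $s>0$. Lemma \ref{lem:classK} gives $(2,s,s^2)\leq V_s\leq\Lambda(2,s,s^2)$. As $s\downarrow0$, the vectors $V_s$ decrease to a limit $V_0$ whose last two coordinates vanish. The difference $V_s-V_0=(r,p,q)$ lies in $K$, so $s^2\leq p^2\leq rq\leq\Lambda s^2r$. This is impossible, since $r\to0$.
\end{example}

\section{Approximate Suprema}
\label{sec:approx}

The classical proof uses less than the full strength of suprema. In this section we isolate what it does use, and show that nothing less will do. A subset of a cone is called \define{bounded} if it is nonempty and has an upper bound.

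\begin{defn}
A cone $K$ has \define{approximate suprema} if there are a class $\K$ morphism $\beta$ and an element $S(A)\in K$ for each bounded $A\subseteq K$, such that:
\begin{enumerate}
\item[\textbf{A1:}] (upper bound) $a\leq S(A)$ for all $a\in A$
\item[\textbf{A2:}] (nearly least) $S(A)\leq\beta(b)$ for each upper bound $b$ of $A$
\item[\textbf{A3:}] (monotone) $A\subseteq A'$ implies $S(A)\leq S(A')$.
\end{enumerate}
\end{defn}

All the difficulty is in Axiom \textbf{A3}. The other two can be met in any cone by the familiar device of choosing a basis of nearly maximal volume.

\begin{lem}
\label{lem:ub}
Each bounded $A\subseteq K$ has an upper bound $\ub(A)$ which is a sum of at most $2n$ elements of $A$. In particular, $\ub(A)\leq2n\,b$ for every upper bound $b$ of $A$.
\end{lem}
\begin{proof}
If $A=\{0\}$, take $0$. Otherwise, choose a basis $a_1,\dots,a_k\in A$ of the span of $A$ whose volume is at least half the supremum over all such bases. The supremum is finite because order intervals are compact. By Cramer's rule, each $a\in A$ equals $\sum c_ia_i$ with $|c_i|\leq2$. Hence $a\leq2\sum a_i$.
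\end{proof}

We fix one choice of $\ub(A)$ for each $A$.

\begin{thm}
\label{thm:approx}
A cone $K$ has approximate suprema if and only if the converse holds for $(T,K)$ for every monoid $T$.
\end{thm}
\begin{proof}
Assume that $K$ has approximate suprema, and consider a flow with a stable equilibrium point. The set
\begin{equation}
\label{eq:Ax}
A_x\coloneqq\{\|tx\|\mid t\in T\}
\end{equation}
contains $\|x\|$, is bounded by $\alpha\|x\|$, and satisfies $A_{tx}\subseteq A_x$. So $V(x)=S(A_x)$ is decrescent, and $\|x\|\leq V(x)\leq\beta\alpha\|x\|$.

For the other direction, let $E$ be the set of bounded subsets of $K$ containing $0$. Let $T$ be the monoid of all maps $t\maps E\to E$ with $t(A)\subseteq A$ for every $A$. Put $x^*=\{0\}$ and $\|A\|=\ub(A)$. Then $\|tA\|\leq2n\|A\|$, so $x^*$ is stable. Let $V$ be a normalized Lyapunov morphism. Whenever $A\subseteq A'$ in $E$, some $t$ sends $A'$ to $A$, so $V(A)\leq V(A')$. By \eqref{eq:normalized}, $S(A)=V(A\cup\{0\})$ defines approximate suprema, with class $\K$ morphism $b\mapsto\beta(2n\,b)$.
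\end{proof}

For $0\neq e\in K$ and bounded $A$, define
\begin{equation}
\label{eq:ge}
g_e(A)\coloneqq\max\{c\geq0\mid ce\leq b\text{ for every upper bound }b\text{ of }A\}.
\end{equation}
This number increases with $A$. If $ce\leq a$ for some $a\in A$, then $c\leq g_e(A)$.

\begin{cor}
\label{cor:polyhedral}
A polyhedral cone has approximate suprema, and so satisfies the converse for every monoid.
\end{cor}
\begin{proof}
Let $e_1,\dots,e_N$ span the extreme rays, and put $S(A)=\sum_ig_{e_i}(A)\,e_i$. Axiom \textbf{A3} is clear, and $S(A)\leq Nb$ for each upper bound $b$. If $a\in A$, write $a=\sum c_ie_i$ with $c_i\geq0$. Then $c_i\leq g_{e_i}(A)$ for each $i$, so $a\leq S(A)$.
\end{proof}

\section{Converse Lyapunov Theorem for Flows}
\label{sec:flows}

\begin{defn}
The \define{height} of a monoid $T$ is the supremum of the integers $m$ for which there is a chain $Tt_0\subsetneq Tt_1\subsetneq\dots\subsetneq Tt_m$.
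\end{defn}

\begin{thm}[Classification]
\label{thm:flows}
Let $T$ be a monoid, and let $K$ be a cone with finitely or uncountably many extreme rays. The converse holds for $(T,K)$ if and only if $K$ is polyhedral or $T$ has finite height.
\end{thm}

The proof has three parts. Lemma \ref{lem:height} handles monoids of finite height. Lemma \ref{lem:tree} builds a tree of measurements which increase up to a constant factor, but which are far from any increasing family. Lemma \ref{lem:flow} places this tree inside a flow of any monoid of infinite height.

\begin{lem}
\label{lem:height}
If $T$ has finite height $H$, then the converse holds for $(T,K)$ for every cone $K$.
\end{lem}
\begin{proof}
Consider a flow with a stable equilibrium point. Suppose $Tx=Tx_0\supsetneq\dots\supsetneq Tx_m$ is a chain of orbits, with $x_0=x$. We can write $x_j=t_jx$ with $t_0=1$ and $t_j\in Tt_{j-1}$. The ideals $Tt_j$ then decrease strictly, so $m\leq H$. Let $h(x)$ be the largest such $m$. With $A_x$ as in \eqref{eq:Ax}, put
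\[
V(x)=(2n)^{h(x)}\ub(A_x).
\]
Then $\|x\|\leq V(x)\leq(2n)^{H+1}\alpha\|x\|$. If $Ttx=Tx$, then $V(tx)=V(x)$. Otherwise $h(tx)\leq h(x)-1$ and $\ub(A_{tx})\leq2n\ub(A_x)$, so $V(tx)\leq V(x)$.
\end{proof}

In a rooted tree, write $u\preceq v$ if $u$ lies on the path from the root to $v$. A family $(V_v)$ indexed by nodes is \define{increasing} if $u\preceq v$ implies $V_u\leq V_v$. Time will run towards the root, so that increasing families correspond to decrescent maps.

\begin{lem}
\label{lem:tree}
Let $K$ have uncountably many extreme rays, and let $G$ be a face of least dimension with the same property. Then $G$ has no free extreme ray. Moreover, there is a countable rooted tree with labels $\nu_v$ in the relative interior of $G$ such that:
\begin{enumerate}
\item $\nu_u\leq2n\,\nu_v$ whenever $u\preceq v$
\item if $m\geq1$, and $(V_v)$ is an increasing family in $K$ on the nodes of depth at most $m$ with $\nu_v\leq V_v\leq\Lambda\nu_v$, then $\Lambda>m/(8n)$.
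\end{enumerate}
\end{lem}
\begin{proof}
If an extreme ray of $G$ were free, some functional would be positive on it and vanish on all the others. Its kernel would cut out a proper face with uncountably many extreme rays, against the choice of $G$.

\emph{A set of functionals.} Each extreme ray of $G$ lies in the relative boundary of $G$. It is therefore annihilated by a nonzero element of $G^*$, and hence by an extreme ray of $G^*$. Each extreme ray of $G^*$ annihilates only a proper face of $G$, which has countably many extreme rays. Thus $G^*$ has uncountably many extreme rays.

Let $\Phi$ be a face of $G^*$ of least dimension with uncountably many extreme rays. Fix $w$ in the relative interior of $G$ and $\mu$ in the relative interior of $\Phi$. Let $\Sigma_0$ be the set of $\ell$ on extreme rays of $\Phi$ with $\ell(w)=1$, which is bounded in norm. Remove from $\Sigma_0$ the points having a countable neighborhood in $\Sigma_0$. Only countably many points are removed. In the remaining set $\Sigma$, every nonempty open subset is therefore uncountable.

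For nonempty open $O\subseteq\Sigma$, define
\[
\varepsilon(O)\coloneqq\inf\Bigl\{\,\sup_{\ell\in O}\ell(a)\Bigm|a\in G,\ \mu(a)=1\Bigr\},
\]
so that
\begin{equation}
\label{eq:eps}
\sup_{\ell\in O}\ell(a)\geq\varepsilon(O)\,\mu(a)\qquad\text{for all }a\in G.
\end{equation}
We have $\varepsilon(O)>0$. Indeed, $O$ is uncountable, so it lies in no proper face of $\Phi$. Some convex combination of its elements thus lies in the relative interior of $\Phi$, and dominates a positive multiple of $\mu$.

On the other hand, $\varepsilon(O)\to0$ as $O$ shrinks to a point $\ell_0\in\Sigma$. To see this, let $c$ be the infimum of $\ell_0$ on $\{a\in G\mid\mu(a)=1\}$. Then $\ell_0-c\mu\in G^*$. If $c>0$, extremality of $\ell_0$ would make $\mu$ a multiple of $\ell_0$, which is impossible as $\dim\Phi>1$. So there are $a\in G$ with $\mu(a)=1$ and $\ell_0(a)$ as small as we like, and $\ell(a)$ stays small for $\ell$ near $\ell_0$.

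\emph{The tree.} Fix a countable base of nonempty open sets for $\Sigma$. For each basic set $O$, the definition of $\varepsilon(O)$ provides $a_O\in G$ with
\[
\mu(a_O)=1/\varepsilon(O),\qquad\ell(a_O)\leq2\quad\text{for all }\ell\in O.
\]
The nodes of depth $k\geq0$ are the sequences $v=(O_1\supseteq\dots\supseteq O_k)$ of basic sets, ordered by extension. Put
\[
\nu_v\coloneqq\ub\{w,a_{O_1},\dots,a_{O_k}\}.
\]
This lies in $G$ and dominates $w$, so it is in the relative interior of $G$. Lemma \ref{lem:ub} gives (1), and also
\begin{equation}
\label{eq:small}
\ell(\nu_v)\leq4n\qquad\text{for all }\ell\in O_k.
\end{equation}

\emph{Proof of (2).} Since $G$ is a face, it contains each $V_v$ and each difference $V_v-V_u$ with $u\preceq v$. We construct nodes $v_k=(O_1,\dots,O_k)$ and nonempty open sets $U_k$ for $0\leq k\leq m$, with $U_k\subseteq O_k$ when $k\geq1$, such that
\begin{equation}
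\label{eq:large}
\ell(V_{v_k})>k/2\qquad\text{for all }\ell\in U_k.
\end{equation}
Start with the root and $U_0=\Sigma$. Given $v_k$ and $U_k$, choose a basic set $O=O_{k+1}\subseteq U_k$ so small that $\varepsilon(O)\,\mu(V_{v_k})<1/2$. This defines $v_{k+1}$. Let $\Delta=V_{v_{k+1}}-V_{v_k}\in G$. Since $V_{v_{k+1}}\geq a_O$, inequality \eqref{eq:eps} gives
\[
\sup_{\ell\in O}\ell(\Delta)\geq\varepsilon(O)\bigl(\mu(a_O)-\mu(V_{v_k})\bigr)>\tfrac12.
\]
So $U_{k+1}=\{\ell\in O\mid\ell(\Delta)>1/2\}$ is nonempty and open, and \eqref{eq:large} holds on it. Finally, for $\ell\in U_m$, \eqref{eq:small} and \eqref{eq:large} yield $m/2<\ell(V_{v_m})\leq4n\Lambda$.
\end{proof}

\begin{rmk}
The linear growth in (2) is the true order. The sums $V_v=\sum_{u\preceq v}\nu_u$ are increasing, and satisfy $V_v\leq2n(m+1)\nu_v$ up to depth $m$.
\end{rmk}

\begin{lem}
\label{lem:flow}
Let $T$ have infinite height, and suppose the converse holds for $(T,R)$. Let $\alpha\geq\id$ be a class $\K$ morphism. Consider a rooted tree with nonzero labels $\nu_v\in R$ such that $\nu_u\leq\alpha(\nu_v)$ whenever $u\preceq v$. Then there is a class $\K$ morphism $\beta\geq\id$ such that, for every $m$, the nodes of depth at most $m$ carry an increasing family with $\nu_v\leq V_v\leq\beta(\nu_v)$.
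\end{lem}
\begin{proof}
Fix $m$ and a chain $Tt_0\subsetneq\dots\subsetneq Tt_m$. For $s\in Tt_m$, let $j(s)$ be the least $j$ with $s\in Tt_j$. Then $j(ts)\leq j(s)$ for all $t\in T$, and $j(t_i)=i$. Let $E_m$ be the set of pairs $(s,v)$, where $s\in Tt_m$ and $v$ is a node of depth $j(s)$. Define
\[
t(s,v)=(ts,u),\qquad\|(s,v)\|=\nu_v,
\]
where $u\preceq v$ is the node of depth $j(ts)$. This is an action of $T$.

Let $E$ be the disjoint union of all the $E_m$ and a copy of $R$. On that copy, let $T$ act trivially, let $\|y\|=y$, and let $x^*=0$. Then $\|tx\|\leq\alpha\|x\|$ on $E$, so there is a normalized Lyapunov morphism $V$. Reading \eqref{eq:normalized} on the copy of $R$ gives $\beta\geq\id$.

For a node $v$ of depth $i\leq m$, let $V_v$ be the value of $V$ at $(t_i,v)\in E_m$. If $u\preceq v$ has depth $k$, then $t_k=tt_i$ for some $t$, and $t(t_i,v)=(t_k,u)$. Hence $V_u\leq V_v$.
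\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flows}]
Sufficiency is Corollary \ref{cor:polyhedral} and Lemma \ref{lem:height}. Suppose that $K$ has uncountably many extreme rays, that $T$ has infinite height, and that the converse holds. Apply Lemma \ref{lem:flow} to the tree of Lemma \ref{lem:tree}. By Lemma \ref{lem:classK}(2), the resulting $\beta$ restricts to a class $\K$ morphism of $G$. As $G$ has no free extreme ray, Lemma \ref{lem:classK}(1) gives $\Lambda$ with $\beta(y)\leq\Lambda y$ on $G$. Lemma \ref{lem:tree}(2) now says that $\Lambda>m/(8n)$ for every $m$, a contradiction.
\end{proof}

\begin{example}[Smooth maps of the plane]
Let $K$ have uncountably many extreme rays, none of them free. Lorentz cones of dimension at least three, and positive semidefinite matrices of size at least two, are examples. For $T=\N$ the counterexample can then be made smooth.

Assign to the nodes of the tree closed sectors of $\R^2$ meeting only at the origin. Inside each sector choose a disc with center $x_v$, so that the discs are locally finite. Choose smooth $\chi_v,\tilde\chi_v\maps\R^2\to[0,1]$ supported in that disc, with $\chi_v(x_v)=1$ and $\tilde\chi_v=1$ on the support of $\chi_v$. Write $o$ for the root and $v^-$ for the parent of $v$, and put
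\[
f(x)=\sum_{v\neq o}\chi_v(x)\,x_{v^-},\qquad
\|x\|=\frac{|x|^2}{1+|x|^2}\,\nu_o+\sum_v\tilde\chi_v(x)\,\nu_v.
\]
If $f(x)\neq0$, then $\chi_v(x)>0$ for one $v$, and $\|x\|\geq\nu_v$. All later iterates lie on segments $[0,x_u]$ with $u\preceq v$, so their norms are at most $\nu_o+\nu_u\leq4n\|x\|$. Thus the origin is stable, and every orbit reaches it in finitely many steps. Since $f(x_v)=x_{v^-}$ and $\nu_v\leq\|x_v\|\leq(2n+1)\nu_v$, Lemmas \ref{lem:classK}(1) and \ref{lem:tree}(2) rule out a Lyapunov morphism.
\end{example}

\begin{example}[Parameter-dependent quadratic functions]
For the cone of positive semidefinite real $2\times2$ matrices, the failure has a classical reading. Here $G=K$ and $n=3$. Let a parameter $v$ move to its parent $v^-$ at each step, with $o^-=o$. Let it drive the linear system $z\mapsto A(v)z$ on $\R^2$, where $A(v)=\nu_{v^-}^{1/2}\nu_v^{-1/2}$. By Lemma \ref{lem:tree}(1), all transition matrices have norm at most $\sqrt6$, so the system is uniformly stable. Yet there are no symmetric matrices $P(v)$ and constant $\Lambda$ with
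\[
I\leq P(v)\leq\Lambda I,\qquad A(v)^{\mathsf T}P(v^-)A(v)\leq P(v).
\]
Otherwise $V_v=\nu_v^{1/2}P(v)\nu_v^{1/2}$ would contradict Lemma \ref{lem:tree}(2).
\end{example}

Sherman \cite{Sherman} proved that an operator algebra whose order is a lattice is commutative. For von Neumann algebras, the converse Lyapunov theorem already forces commutativity. We use Mori's theorem \cite{Mori}: if a von Neumann algebra $N$ has no commutative direct summand, then every order automorphism of its set $N_+$ of positive elements extends to a linear map.

\begin{cor}
\label{cor:vN}
Let $M$ be a von Neumann algebra, and let $T$ have infinite height. The converse holds for $(T,M_+)$ if and only if $M$ is commutative.
\end{cor}
\begin{proof}
If $M$ is commutative, bounded subsets of $M_+$ have suprema, and $V(x)=\sup A_x$ is a Lyapunov morphism.

Otherwise $M=N\oplus C$, where $C$ is commutative and $N\neq0$ has no commutative summand. Choose $2\times2$ matrix units $e_{ij}$ in $N$, giving an embedding $\iota\maps M_2(\mathbb C)\to N$. Choose a state $\omega$ with $\omega(e_{11})=1$. The map $\rho(x)=(\omega(e_{1i}xe_{j1}))_{ij}$ is positive, and $\rho\iota=\id$. Suppose the converse holds. Take the tree of Lemma \ref{lem:tree} for $M_2(\mathbb C)_+$, and apply Lemma \ref{lem:flow} to the labels $\iota(\nu_v)$. We obtain $\beta\geq\id$ and families $(V_v)$.

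Clearly $\beta^{-1}(N_+)\subseteq N_+$. If $y\in N_+$ and $c$ is the component of $\beta(y)$ in $C$, then $\beta^{-1}(c)$ lies below both $y$ and $c$, so $c=0$. Thus $\beta$ restricts to an order automorphism of $N_+$, where it is linear.

Let $1$ be the unit of $N$, and choose $\Lambda$ with $\beta(1)\leq\Lambda1$. For a projection $p\in N$, we have $\beta^{-1}(p)\leq p$ and $\beta^{-1}(1-p)\leq1-p$. Therefore
\[
\beta^{-1}(p)=p\,\beta^{-1}(1)\,p\geq p/\Lambda,
\]
that is, $\beta(p)\leq\Lambda p$. Each $\iota(\nu_v)$ is a positive combination of projections, so $\beta\iota(\nu_v)\leq\Lambda\iota(\nu_v)$. For large $m$, the family $\rho(V_v)$ contradicts Lemma \ref{lem:tree}(2).
\end{proof}

\section{Converse Lyapunov Theorem for Systems}
\label{sec:systems}

An \define{$\F$-system} for a functor $\F\maps\Set\to\Set$ is a map $f\maps E\to\F E$. In \cite{CLT2}, its stability is defined through a solution flow, which a branching or random system does not have. We define it instead through the effect of transitions on nonnegative functions. This is a standard device in coalgebra; compare \cite{UHH}.

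\begin{defn}
An \define{evaluation} on $\F$ consists of a natural transformation with components $0_X\maps X\to\F X$, and numbers $\langle\xi,g\rangle\in[0,\infty]$ for $\xi\in\F X$ and $g\maps X\to[0,\infty]$, such that:
\begin{enumerate}
\item[\textbf{E1:}] (natural) $\langle\F h(\xi),g\rangle=\langle\xi,g\circ h\rangle$
\item[\textbf{E2:}] (sublinear) $\langle\xi,g+g'\rangle\leq\langle\xi,g\rangle+\langle\xi,g'\rangle$, and $\langle\xi,cg\rangle=c\langle\xi,g\rangle$ for $c\in\Rplus$, where $0\cdot\infty=0$
\item[\textbf{E3:}] (monotone convergence) $\langle\xi,-\rangle$ preserves order and suprema of increasing sequences
\item[\textbf{E4:}] (stationary systems) $\langle0_X(x),g\rangle=g(x)$.
\end{enumerate}
\end{defn}

\begin{example}[Graphs and Markov chains]
For the power set functor $\mathsf P$, take $\langle\xi,g\rangle=\sup_\xi g$ and $0_X(x)=\{x\}$. Transition systems with a nonempty set of labels are treated in the same way. For the functor $\mathsf D$ of countably supported probability distributions, take expectations and point masses. For Markov decision processes, which are $\mathsf{PD}$-systems, take the supremum of the expectations.
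\end{example}

Fix an $\F$-system $f$. Call $g\maps E\to[0,\infty]$ \define{decrescent} if $\langle f(x),g\rangle\leq g(x)$ for all $x$. By \textbf{E2} and \textbf{E3}, decrescent functions are closed under finite minima and nonnegative linear combinations. For any $g$, put
\[
g_0=g,\qquad g_{m+1}(x)=\max\{g(x),\langle f(x),g_m\rangle\},\qquad\widehat g=\sup_mg_m.
\]
By \textbf{E3}, $\widehat g$ is the least decrescent function above $g$. In a graph, $\widehat g(x)$ is the supremum of $g$ over the vertices reachable from $x$. In a Markov chain it is the Snell envelope \cite{Snell}, the supremum of the expected values of $g$ at bounded stopping times.

\begin{defn}
Let $x^*$ be an \define{equilibrium point}, meaning $f(x^*)=0_E(x^*)$, and let $\|\cdot\|$ be a norm relative to $x^*$ with values in a cone $K$. The point $x^*$ is \define{stable} if there are class $\K$ morphisms $\ua,\oa$ such that, for every $\ell\in K^*$, the function $g_\ell(x)=\ell(\ua\|x\|)$ satisfies
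\[
\widehat{g_\ell}(x)\leq\ell(\oa\|x\|)\qquad\text{for all }x\in E.
\]
Preorder $\F K$ by declaring $\xi\leq\xi'$ if $\langle\xi,\ell\rangle\leq\langle\xi',\ell\rangle$ for all $\ell\in K^*$. A \define{Lyapunov morphism} is a positive definite map $V\maps E\to K$ for which the following diagram lax commutes.
\[
\begin{tikzcd}
E \arrow[r,"V"] \arrow[d,"f"'] & K \arrow[d,"0_K"] \arrow[dl,Rightarrow]\\
\F E \arrow[r,"\F V"'] & \F K
\end{tikzcd}
\exmath{\langle f(x),\ell\circ V\rangle\leq\ell(V(x))}
\]
\end{defn}

By \textbf{E1} and \textbf{E4}, the diagram says that $\ell\circ V$ is decrescent for all $\ell\in K^*$. If $f=0_E\circ\tau$ for a map $\tau\maps E\to E$, then $\langle f(x),g\rangle=g(\tau x)$. In that case both notions agree with Definition \ref{def:lyapunov} for the $\N$-flow generated by $\tau$.

\begin{thm}
\label{thm:systems}
Let $\F$ have an evaluation, and let $K$ be a cone.
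\begin{enumerate}
\item An equilibrium point with a Lyapunov morphism is stable.
\item If $K$ is polyhedral, every stable equilibrium point has a Lyapunov morphism.
\item If $K$ has uncountably many extreme rays, some $\F$-system has a stable equilibrium point with no Lyapunov morphism.
\end{enumerate}
\end{thm}
\begin{proof}
(1) The function $\ell\circ V$ is decrescent and lies above $g_\ell$. Hence $\widehat{g_\ell}(x)\leq\ell(V(x))\leq\ell(\oa\|x\|)$.

(2) Let $e_1,\dots,e_N$ span the extreme rays. Let $K$ be cut out in its span by $\ell_1,\dots,\ell_M\in K^*$. The functions $h_j=\widehat{g_{\ell_j}}$ are finite by stability. Put
\[
V(x)=\sum_iW_i(x)\,e_i,\qquad W_i(x)=\min\Bigl\{\frac{h_j(x)}{\ell_j(e_i)}\Bigm|\ell_j(e_i)>0\Bigr\}.
\]
Each $W_i$ is decrescent, and so is $\ell\circ V=\sum\ell(e_i)W_i$ for every $\ell\in K^*$. Write $\ua\|x\|=\sum c_ie_i$ with $c_i\geq0$. Then $c_i\ell_j(e_i)\leq h_j(x)$ for all $i,j$, so $c_i\leq W_i(x)$ and $\ua\|x\|\leq V(x)$. Also $W_i(x)\ell_j(e_i)\leq h_j(x)\leq\ell_j(\oa\|x\|)$ for all $i,j$. Hence $W_i(x)e_i\leq\oa\|x\|$, and $V(x)\leq N\oa\|x\|$.

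(3) Theorem \ref{thm:flows} gives a counterexample which is an $\N$-flow, generated by a map $\tau$. Take $f=0_E\circ\tau$.
\end{proof}

\section{Arbitrary Cones}
\label{sec:arbitrary}

It remains to consider cones with a countable infinity of extreme rays. Theorem \ref{thm:flows} suggests that these never satisfy the converse in discrete time. That is false.

\begin{thm}
\label{thm:polygon}
Let $D=\{\pm2^j\mid j\in\mathbb Z\}$. The cone $K\subseteq\R^3$ generated by $e_\infty=(0,0,1)$ and the vectors $e_t=(1,t,t^2)$, $t\in D\cup\{0\}$, is not polyhedral and has approximate suprema.
\end{thm}
\begin{proof}
In the plane $r+q=1$ of $(r,p,q)$-space, the generating rays meet the circle $p^2=rq$ in an infinite compact set. So $K$ is closed, and is the cone over an inscribed polygon with infinitely many vertices. Its edges join $e_s$ to $e_{2s}$ for $s\in D$. They are dense in the boundary, so $K$ is cut out by the corresponding functionals
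\[
\ell_s(r,p,q)=q-3sp+2s^2r,\qquad s\in D.
\]
We have $\ell_s(e_t)=(t-s)(t-2s)$ and $\ell_s(e_\infty)=1$. For $s,t\in D$,
\begin{align}
\ell_s(e_t)&\geq\tfrac13\max\{2s^2,t^2\}\quad\text{if }t\notin\{s,2s\},\label{eq:far}\\
t^2e_\infty&\leq3(e_t+e_0).\label{eq:spine}
\end{align}
The worst cases of \eqref{eq:far} are $t=s/2$ and $t=4s$, where the ratio is $3/8$. Inequality \eqref{eq:spine} holds because $t^2-3st+4s^2\geq\frac7{16}t^2$ for all real $s$.

Let $A$ be bounded, and abbreviate the numbers \eqref{eq:ge} to $g_t=g_{e_t}(A)$. If $h(s)$ is the infimum of $\ell_s$ over the upper bounds of $A$, then
\[
g_t=\inf\{h(s)/\ell_s(e_t)\mid\ell_s(e_t)>0\}.
\]
Split $D$ into four classes, according to the sign and the parity of $j$. No class contains both $s$ and $2s$. For $t\in D$ put $k_t=\min\{g_t,6g_0\}$. Call $t$ \emph{dominant} for $A$ if $g_t>6g_0$.

Suppose $t$ is dominant. If $t\notin\{s,2s\}$, then \eqref{eq:far} gives $h(s)/(2s^2)\geq g_t/3>g_0$. So the infimum defining $g_0$ is attained at some $s\in\{t,t/2\}$, where $h(s)=2s^2g_0$. Any other $t'$ in the class of $t$ is outside $\{s,2s\}$. Using \eqref{eq:far} again, we get
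\begin{equation}
\label{eq:others}
g_{t'}\leq3g_0,\qquad t'^2g_{t'}\leq6t^2g_0.
\end{equation}
In particular, each class has at most one dominant element.

For a class $c$, define
\[
B_c(A)=2\Bigl(\sup_{t\in c}k_t\Bigr)e_0+2\Bigl(\sup_{t\in c}t^2k_t\Bigr)e_\infty,\qquad
S_c(A)=B_c(A)+\sum_{t\in c}(g_t-k_t)e_t.
\]
The last sum has at most one nonzero term. If $b$ is an upper bound of $A$, then $k_te_0\leq6b$, and $t^2k_te_\infty\leq21b$ by \eqref{eq:spine}. So the suprema are finite and $S_c(A)\leq55b$. The map $B_c$ is monotone. Since $e_t+e_{-t}=2e_0+2t^2e_\infty$, we have
\begin{equation}
\label{eq:lower}
B_c(A)\geq k_t(e_t+e_{-t}),\qquad S_c(A)\geq g_te_t\qquad\text{for all }t\in c.
\end{equation}
If $t\in c$ is dominant, then by \eqref{eq:others} both suprema are attained at $t$, and
\begin{equation}
\label{eq:dominant}
S_c(A)=g_te_t+6g_0e_{-t}.
\end{equation}

We check that $S_c(A)\leq S_c(A')$ when $A\subseteq A'$. If no element of $c$ is dominant for $A$, then $S_c(A)=B_c(A)\leq B_c(A')\leq S_c(A')$. If some $t\in c$ is dominant for both sets, use \eqref{eq:dominant}. If $t\in c$ is dominant for $A$ only, then $g_t(A)\leq g_t(A')=k_t(A')$. In this case \eqref{eq:dominant} and \eqref{eq:lower} give
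\[
S_c(A)\leq g_t(A)(e_t+e_{-t})\leq B_c(A')\leq S_c(A').
\]

Finally, put $S(A)=3\bigl(g_0e_0+g_\infty e_\infty+\sum_cS_c(A)\bigr)$. This satisfies \textbf{A2} and \textbf{A3}. Each $a\in A$ is a sum of three nonnegative multiples of generators $e$. Each summand is at most $g_e(A)e$, which is at most $S(A)/3$ by \eqref{eq:lower}. This gives \textbf{A1}.
\end{proof}

Such examples are fragile. Taking two measurements at once replaces $K$ by $K\times K$. Imposing linear relations between them replaces this by a \define{section}, its intersection with a linear subspace. Only polyhedral cones withstand both operations.

\begin{thm}
\label{thm:sections}
For any cone $K$, the following are equivalent.
\begin{enumerate}
\item $K$ is polyhedral.
\item The converse holds for $(T,R)$, for every monoid $T$ and section $R$ of $K\times K$.
\item Whenever the origin is stable for $\dot x_1=0$, $\dot x_2=-x_2$, with respect to a smooth distance on $\R^2$ valued in a section of $K\times K$, there is a Lyapunov morphism.
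\end{enumerate}
Consequently, the polyhedral cones form the largest class closed under products and sections on which the converse holds with $T=\Rplus$.
\end{thm}
\begin{proof}
Products and sections of polyhedral cones are polyhedral, so Corollary \ref{cor:polyhedral} gives ($1\implies2$). The implication ($2\implies3$) is immediate. We assume that $K$ is not polyhedral, and refute (3) by finding a copy of the mechanism of Example \ref{ex:first}.

\emph{The section.} Klee's theorem \cite{Klee} says that a compact convex set of dimension at least two is a polytope if all its two-dimensional sections are polygons. Apply it to a compact base of $K$. We obtain a three-dimensional section $K_1$ of $K$ whose base $B$ has infinitely many extreme points.

These accumulate, from one side, at a boundary point of $B$. Choose affine coordinates $(p,q)$ with that point as origin. Let the positive $p$-axis be the tangent half-line on that side, and let the positive $q$-axis pass through the interior of $B$. The lower boundary of $B$ is then the graph of a convex function $\varphi$ with
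\[
\varphi(0)=0,\qquad\varphi'(0+)=0,\qquad\varphi(p)>0\quad\text{for }p>0.
\]
After rescaling $p$, we may assume that $\varphi$ is defined on a neighborhood of $[0,1]$ and that $(0,\varphi(1))\in B$.

Use linear coordinates $(r,p,q)$ on the span of $K_1$, with $B$ in the plane $r=1$. Let $R=K_1\cap\{p\geq0\}$. For any nonzero $e\in K$, the map $y\mapsto(y,p(y)e)$ identifies $R$ with a section of $K\times K$. The cone $R$ has infinitely many extreme rays, so none is free.

\emph{The norm.} Let $p_j=2^{-j}$ for $j\geq0$. Let $\psi\maps[0,1]\to\R$ be the convex function which agrees with $\varphi$ at $0$ and at each $p_j$, and is affine in between. Put $a(p)=(2,p,\psi(p))\in R$. For $0\leq\theta\leq1$, convexity gives $\psi(\theta p)=\theta\psi(p)-\eta$ with $0\leq\eta\leq\varphi(1)$. Hence
\begin{equation}
\label{eq:three}
3a(p)-a(\theta p)=(3-\theta)\bigl(1,p,\psi(p)\bigr)+(1+\theta,0,\eta)\in R.
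\end{equation}
Let $\chi\maps\R\to[0,1]$ be even, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. On $[\frac1{j+2},\frac1{j+1}]$, let it rise from $p_{j+1}$ to $p_j$ as a rescaled copy of one fixed smooth monotone step function that is constant near its endpoints. On this interval, the $k$th derivative of $a\circ\chi$ is $O(2^{-j}(j+2)^{2k})$ for each $k\geq1$. So $a\circ\chi$ is smooth.

Put $\|x\|=|x|^2\,a(\chi(x_2))$ and $d(x,y)=\|x-y\|$. By \eqref{eq:three}, $\|\phi_t(x)\|\leq3\|x\|$ for $t\geq0$, so the origin is stable.

\emph{There is no Lyapunov morphism.} Suppose there is a normalized one, and let $V_j$ be its value at $(1,\frac1{j+1})$. These points lie in order on one trajectory. By Lemma \ref{lem:classK}(1), there is $\Lambda$ with
\[
V_{j+1}\leq V_j,\qquad a(p_j)\leq V_j\leq\Lambda a(p_j).
\]
The limit $V_\infty\in R$ of the $V_j$ has $p(V_\infty)=0$. So the vectors $\Delta_j=V_j-V_\infty\in R$ tend to zero, while $p(\Delta_j)\geq p_j$.

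Let $s_j$ be the right derivative of $\varphi$ at $p_j$. These numbers are positive, nonincreasing, and tend to zero. Put $c_j=s_jp_j-\varphi(p_j)$ and $\ell_j=q-s_jp+c_jr$. Then $\ell_j\in R^*$ and $\ell_j(a(p_j))=c_j$, so $\ell_j(\Delta_j)\leq\Lambda c_j$.

Fix an integer $m>4\Lambda$, and let $j\geq m$. Convexity gives $c_{j-m}-c_j\leq(s_{j-m}-s_j)p_{j-m}$. Therefore
\[
\Lambda c_j\geq\ell_j(\Delta_j)-\ell_{j-m}(\Delta_j)\geq(s_{j-m}-s_j)\,p_j\,\bigl(1-2^mr(\Delta_j)\bigr).
\]
Choose $J\geq m$ such that the last factor is at least $1/2$ for $j\geq J$. Since
\[
\frac{c_j}{p_j}=\frac1{p_j}\int_0^{p_j}\bigl(s_j-\varphi'(p)\bigr)\,dp\leq\sum_{k\geq1}2^{-k}(s_j-s_{j+k}),
\]
we obtain
\[
s_{j-m}-s_j\leq2\Lambda\sum_{k\geq1}2^{-k}(s_j-s_{j+k})\qquad\text{for all }j\geq J.
\]
Sum over $j\geq J$. The left side telescopes to $s_{J-m}+\dots+s_{J-1}\geq ms_J$. The right side is at most $2\Lambda\sum_k2^{-k}ks_J=4\Lambda s_J$. As $s_J>0$, this contradicts $m>4\Lambda$.
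\end{proof}

\begin{rmk}
Applied to the cone of Theorem \ref{thm:polygon}, this proof cuts it by a half-space and produces a cone with countably many extreme rays for which the converse fails. Both outcomes therefore occur for a countable infinity of extreme rays, and Theorem \ref{thm:flows} is the most that can be said from their number alone.
\end{rmk}

\end{document}
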